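# A Fredholm Alternative for Complementarity Problems with Polynomial $P_0$-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a polynomial map which is a $P_0$-function on all of $\mathbf R^n$. We prove that either the complementarity problem for $f+q$ has an unbounded solution set for some $q$, or it is solvable for every $q$. No growth condition and no condition on the leading term is imposed. The first case occurs exactly when some $f+q$ has an exceptional family of elements about some centre. The theorem extends to boxes and to vertical problems. Under the same assumption on $f$, the problem is solvable for every $q$ if the Jacobian is everywhere a $Q$-matrix, and for almost every $q$ if the Jacobian at the origin is a $P$-matrix. The assumption cannot be restricted to the orthant: we construct a polynomial $P$-function on $\mathbf R^2_+$ with no feasible point, which answers a question of Gowda in the negative.

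**Key words:** Exceptional family of elements, $P_0$-function, Polynomial complementarity problem, Vertical complementarity problem

## 1. Introduction

Exceptional families of elements, introduced in [20] and [14], describe how a complementarity problem can fail to have a solution. Isac and Carbone [15] used them to study $P_0$-functions. Moré [16] had shown that a strictly feasible monotone problem is solvable. They observed, with an example built from $e^{-t}$, that this is false for $P$-functions, and they proved solvability for a $P_0$-function having a feasible point on each positive coordinate half-axis. This leaves a basic question: which nonlinear $P_0$-functions inherit the existence theory of $P_0$-matrices?

For matrices, that theory is an alternative of Fredholm type. By a theorem of Aganagić and Cottle [1], a $P_0$-matrix either has an unbounded solution set for some constant term, or has a solution for every constant term. For nonlinear $P_0$-functions, a *nonempty* bounded solution set is known to be connected and stable [5, 11, 19], but this does not produce a solution.

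For polynomial maps, the principal existence theorems rely on the leading homogeneous term $f^\infty$ or on an a priori bound [9, 10, 12, 18]. The result of [1] has been extended to homogeneous polynomial $P_0$-functions in [13]. The result closest to ours is [9, Theorem 6.1]: if zero is the only solution of the problem for $f^\infty$, then uniqueness for every constant term implies existence. Gowda asked there whether the condition on $f^\infty$ is superfluous.

We prove the alternative for every polynomial map which is a $P_0$-function on $\mathbf R^n$, assuming neither uniqueness nor anything about $f^\infty$ (Theorem 6). The difficulty is that solutions can escape to infinity as $q$ approaches a value at which the solution set is empty. The unbounded solution set must then be found at some other value of $q$. Our tool is a rigidity theorem (Theorem 5): such an escape, like an exceptional family, forces a principal minor of the Jacobian to vanish on a whole affine subspace, on which the problem decouples.

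Sections 4 and 6 derive existence theorems from conditions on the Jacobian alone, the latter for the generalized problem of Cottle and Dantzig [4]. Section 5 shows that the $P_0$-property cannot be assumed on the orthant only, and settles Gowda's question.

## 2. Preliminaries

Put $N=\{1,\dots,n\}$. For $\alpha\subset N$, we write $x_\alpha$ for the corresponding subvector of $x$, and $D_\alpha h$ for the corresponding principal submatrix of the Jacobian $Dh$. An empty determinant equals $1$.

A *box* is a product $B=\prod_j B_j$ of nonempty closed intervals. For continuous $f:\mathbf R^n\to\mathbf R^n$, let
$$SOL(f,B)=\{x\in B \mid \langle f(x),u-x\rangle\ge0\text{ for all }u\in B\}.$$
For $B=\mathbf R^n_+$, this is the solution set of the complementarity problem
$$NCP(f):\qquad x\ge0,\quad f(x)\ge0,\quad \langle x,f(x)\rangle=0 .$$
A point $x\geq0$ is *feasible* if $f(x)\ge0$, and *strictly feasible* if all $f_j(x)$ are positive.

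Let $\Pi$ be the projection onto $B$. The *normal map* of $f$ on $B$ is
$$\Phi(z)=f(\Pi z)+z-\Pi z .$$
The projection $\Pi$ maps $\Phi^{-1}(-q)$ homeomorphically onto $SOL(f+q,B)$, with inverse $x\mapsto x-f(x)-q$.

**DEFINITION 1.** A family $\{x^r\}_{r>0}\subset B$ is an *exceptional family of elements for $f$ with centre $c\in B$* if $\|x^r\|\to\infty$ as $r\to\infty$ and each $x^r$ belongs to $SOL(f+\mu_r(\cdot-c),B)$ for some $\mu_r>0$.

For $B=\mathbf R^n_+$ and $c=0$, this is the notion used in [15]. For other centres see [21].

A function $f$ is a *$P_0$-function* on a set if, for any distinct points $x,u$ of that set, there is an index $j$ with $x_j\ne u_j$ and $(x_j-u_j)(f_j(x)-f_j(u))\ge0$. Strict inequality defines a *$P$-function*. **When no set is named, the set is $\mathbf R^n$.**

A square matrix $M$ is a *$P_0$-matrix* (*$P$-matrix*) if its principal minors are nonnegative (positive). It is a *$Q$-matrix* if $NCP(Mx+q)$ is solvable for all $q$, and an *$R_0$-matrix* if $NCP(Mx)$ has only the zero solution. We use three known results.

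**THEOREM** ([14], [15, Theorem 1]). *If a continuous function $f$ has no exceptional family on $\mathbf R^n_+$ with centre $0$, then $NCP(f)$ is solvable.*

**THEOREM** (Gale–Nikaidô [7], Moré–Rheinboldt [17]). *A $C^1$ map $f:\mathbf R^n\to\mathbf R^n$ is a $P_0$-function if and only if every $Df(x)$ is a $P_0$-matrix. If $Df$ is a $P$-matrix throughout a box, then $f$ is a $P$-function on that box.*

**THEOREM** (Aganagić–Cottle [1]). *A $P_0$-matrix is a $Q$-matrix if and only if it is an $R_0$-matrix.*

The next definition lets us treat ordinary and vertical problems together. The ordinary case is $m_1=\dots=m_n=1$.

**DEFINITION 2.** A *system* $F$ consists of continuous functions $F_{jr}:\mathbf R^n\to\mathbf R$, where $j\in N$ and $1\le r\le m_j$. A *representative* of $F$ is a map $h=(F_{1r_1},\dots,F_{nr_n})$. The *minimum* of $F$ is the map $f$ with $f_j=\min_rF_{jr}$. We call $F$ a *$P_0$-system* if all its representatives are $P_0$-functions.

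Equivalently, for any $x\ne u$ there is an index $j$ such that
$$x_j\ne u_j\quad\text{and}\quad (x_j-u_j)(F_{jr}(x)-F_{jr}(u))\ge0\ \text{ for all } r. \tag{1}$$
Indeed, if (1) failed, choosing a violating $r$ for each $j$ with $x_j\neq u_j$ would give a representative which is not a $P_0$-function.

By (1), the minimum of a $P_0$-system is a $P_0$-function. So is any map whose $j$-th component is a constant plus a nonnegative combination of $x_j,F_{j1},\dots,F_{jm_j}$. Fixing some variables and deleting the corresponding blocks gives a $P_0$-system again.

Our proofs eliminate variables, so we need a class somewhat larger than the polynomials.

**DEFINITION 3.** A function $\mathbf R^n\to\mathbf R$ is *of polynomial type* if it is a component of a real analytic map $G:\mathbf R^n\to\mathbf R^p$ whose graph is a real algebraic set. A map or a system is of polynomial type if all its components are.

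Polynomials, and quotients of polynomials with nowhere vanishing denominator, are of polynomial type. Every function of polynomial type is analytic and semialgebraic. Finitely many such functions are components of a single $G$, obtained by juxtaposition. The class has two closure properties.

* It is closed under composition. If $\psi$ is part of $G_1$ and $\varphi$ is part of $G_2$, use $(G_1,G_2\circ\psi)$ for $\varphi\circ\psi$.
* It is closed under inversion of analytic diffeomorphisms of $\mathbf R^n$. If $\psi$ is part of $G$, use $(\psi^{-1},G\circ\psi^{-1})$ for $\psi^{-1}$.

We now prove four preparatory facts. The first is a form of the weak univalence theorem of [11, 19].

**PROPOSITION 1.** *Let $\Phi:\mathbf R^n\to\mathbf R^n$ be the locally uniform limit, as $\mu\downarrow0$, of continuous injective maps $\Phi_\mu$. Suppose $\Phi^{-1}(y)$ has a nonempty, compact, relatively open subset $C$. Then $\Phi^{-1}(y)=C$. Moreover, there are an open ball $Y\subset\Phi(\mathbf R^n)$ about $y$ and a bounded set containing $\Phi^{-1}(Y)$ and $\Phi_\mu^{-1}(Y)$ for all small $\mu$.*

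*Proof.* Choose a bounded open set $\Omega\supset C$ with $\bar\Omega\cap\Phi^{-1}(y)=C$. Put $3\delta=\operatorname{dist}(y,\Phi(\partial\Omega))>0$, and let $Y$ have radius $2\delta$.

For small $\mu$ we have $\|\Phi_\mu-\Phi\|<\delta$ on $\bar\Omega$. Then $Y\cap\Phi_\mu(\Omega)=Y\cap\Phi_\mu(\bar\Omega)$ is nonempty and closed in $Y$. It is also open, by invariance of domain. Hence $Y\subset\Phi_\mu(\Omega)$, and injectivity gives $\Phi_\mu^{-1}(Y)\subset\Omega$. Letting $\mu\downarrow0$, we obtain $Y\subset\Phi(\bar\Omega)$ and $\Phi^{-1}(Y)\subset\Omega$. □

In particular, a compact fibre of $\Phi$ is connected, and a fibre with an isolated point is a singleton.

Given a system $F$, call a sequence $\{x^k\}$ *escaping* if $\|x^k\|\to\infty$ and all the limits
$$a_j=\lim_k x_j^k,\qquad b_{jr}=\lim_k F_{jr}(x^k)$$
exist in $[-\infty,+\infty]$. Every unbounded sequence has an escaping subsequence. For an escaping sequence we always write
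$$I=\{i \mid a_i=\pm\infty\}\neq\emptyset,\qquad \sigma_i=\operatorname{sign}a_i\quad(i\in I).$$
Call $u\in\mathbf R^n$ *admissible* if, for each $j\notin I$, either $u_j=a_j$ or
$$(u_j-a_j)(F_{jr}(u)-b_{jr})<0\quad\text{for some } r.$$
The value $-\infty$ is allowed here. Admissible points clearly exist. The next proposition refines a comparison argument used in [6].

**PROPOSITION 2.** *Let $\{x^k\}$ be an escaping sequence for a $P_0$-system $F$, and let $u$ be admissible. Then there is $i\in I$ with $\sigma_iF_{ir}(u)\le\sigma_ib_{ir}$ for all $r$.*

*Proof.* Suppose not. Define $u^k_j=x^k_j$ if $u_j=a_j$, and $u_j^k=u_j$ otherwise. Then $u^k\to u$. For large $k$ we have $x^k\ne u^k$, and each $j$ with $x_j^k\ne u_j^k$ has an $r$ for which
$$(x_j^k-u_j^k)(F_{jr}(x^k)-F_{jr}(u^k))<0 .$$
For $j\in I$ this follows from our supposition, and for $j\notin I$ from admissibility. This contradicts (1). □

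The following facts about regularization are essentially known [6, 19].

**PROPOSITION 3.** *Let $\Phi$ be the normal map of a continuous $P_0$-function $f$ on a box $B$. Fix $c\in B$ and, for $\mu>0$, let $\Phi_\mu(z)=\Phi(z)+\mu(\Pi z-c)$ be the normal map of $f+\mu(\cdot-c)$.*

(i) *If $\Phi_{\mu_k}(z^k)$ is bounded and $\|\Pi z^k\|\to\infty$, then $\mu_k\to0$.*

(ii) *Each $\Phi_\mu$ is a homeomorphism of $\mathbf R^n$. In particular, Proposition 1 applies to $\Phi$.*

(iii) *If $f$ is of polynomial type, so is the inverse of $x\mapsto x+f(x)$.*

*Proof.* (i) Otherwise, pass to a subsequence along which $\mu_k$ is bounded away from zero and $x^k=\Pi z^k$ is escaping for $f$. For $i\in I$ and large $k$, the point $x_i^k$ is interior to $B_i$, so $z_i^k=x_i^k$. Thus $\sigma_if_i(x^k)\to-\infty$ for every $i\in I$, contrary to Proposition 2.

(ii) Suppose $\Phi_\mu(z)=\Phi_\mu(z')$, and put $x=\Pi z$, $x'=\Pi z'$. Both $x_j$ and $z_j-x_j$ are nondecreasing functions of $z_j$. Therefore
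$$(x_j-x_j')(f_j(x)-f_j(x'))\le-\mu(x_j-x'_j)^2\quad\text{for all }j.$$
This forces $x=x'$, and then $z=z'$. By (i), $\Phi_\mu$ is proper, that is, preimages of bounded sets are bounded. Its image is therefore closed, and invariance of domain finishes the proof.

(iii) By (ii) with $B=\mathbf R^n$, the map is bijective. Its Jacobian $\mathrm{Id}+Df$ is a $P$-matrix, so it is an analytic diffeomorphism. □

The last proposition rests on the parity count familiar from the proof that injective real polynomial maps are surjective [2].

**PROPOSITION 4.** *If $g$ is a $P_0$-function of polynomial type and $\det Dg\not\equiv0$, then $g(\mathbf R^n)$ is dense in $\mathbf R^n$.*

*Proof.* Let $g$ be part of a map $G$ as in Definition 3. Let $Z$ be the graph of $G$, and let $Z_{\mathbf C}$ be its complex Zariski closure. Then $Z_{\mathbf C}$ has complex dimension $n$, is invariant under conjugation, and has $Z$ as its set of real points. Let $\pi:Z_{\mathbf C}\to\mathbf C^n$ be the projection onto the coordinates of $g$.

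Since $\dim Z_{\mathbf C}=n$, the generic fibre of $\pi$ is finite and has constant cardinality. That is, there are an integer $d\ge0$ and a nonzero polynomial $\Delta$ such that $\pi^{-1}(y)$ has exactly $d$ points whenever $\Delta(y)\ne0$. For real $y$, the nonreal points occur in conjugate pairs. Hence
$$\#g^{-1}(y)\equiv d\pmod 2\qquad(y\in\mathbf R^n,\ \Delta(y)\ne0).$$

By the inverse function theorem, there is a nonempty open set of values $y$ for which $g^{-1}(y)$ has an isolated point. These fibres are singletons by Proposition 1. So $d$ is odd, and $g$ attains every real $y$ with $\Delta(y)\ne0$. □

## 3. Main results

We first show that the behaviour of a system along one sequence forces identities on an affine subspace.

**THEOREM 5.** *Let $F$ be a $P_0$-system of polynomial type, $\{x^k\}$ an escaping sequence, and $h$ a representative. Put $\eta_j=\lim_k h_j(x^k)$. Let $I\subset\alpha\subset N$, and suppose that*
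$$\sigma_i\eta_i<+\infty\quad(i\in I),\qquad \eta_j\in\mathbf R\quad(j\in\alpha\setminus I).$$
*Then there is a set $T\subset N\setminus I$, possibly empty, such that at every point of $E=\{x\in\mathbf R^n\mid x_T=a_T\}$ we have*
$$\det D_\alpha h(x)=0\qquad\text{and}\qquad F_{jr}(x)=b_{jr}\quad(j\in T,\ 1\le r\le m_j). \tag{2}$$

*Proof.* We construct an analytic family of admissible points, prove (2) at those points, and show that they fill an open part of $E$.

*Step 1. The family.* For $j\notin I$, let $R_j$ be the set of $r$ for which $b_{jr}$ is finite. Let $J$ consist of those $j\notin I$ for which every $b_{jr}$ is finite, and put $K=N\setminus(I\cup J)$. For $j\in K$, choose $\sigma_j=\pm1$ so that $b_{jr}=\sigma_j\infty$ for some $r$.

Consider parameters $\omega=(t,\lambda,p)$ in the convex open set
$$t\in\mathbf R^I,\qquad \lambda_{jr}>0\ \ (j\notin I,\ r\in R_j),\qquad p_j>0\ \ (j\in K).$$
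Define a $P_0$-function $H$, depending on $\lambda$, by
$$H_i=h_i\quad(i\in I),\qquad H_j=\sum_{r\in R_j}\lambda_{jr}(F_{jr}-b_{jr})\quad(j\notin I).$$
Consider the equations
$$x_I=t,\qquad x_j-a_j+H_j(x)=\begin{cases}0,&j\in J,\\ \sigma_jp_j,&j\in K.\end{cases} \tag{3}$$
Apply Proposition 3 to the $P_0$-function $(0,H_{N\setminus I})$. It shows that (3) has a unique solution $x(\omega)$, which is of polynomial type in $t$ when $\lambda,p$ are fixed. By the implicit function theorem, $x(\omega)$ is analytic in $\omega$.

Every $x=x(\omega)$ is admissible. To see this, take $j\notin I$ with $x_j\ne a_j$. If $j\in K$ and $\sigma_j(x_j-a_j)>0$, use an $r$ with $b_{jr}=\sigma_j\infty$. In all other cases (3) gives $(x_j-a_j)H_j(x)<0$, so some $r\in R_j$ has the required property.

*Step 2. The minor vanishes at every $x(\omega)$.* Fix $\lambda,p$, and set $g(t)=h_I(x(t,\lambda,p))$. This map is of polynomial type. If $x,x'$ solve (3) for two values of $t$, then
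$$(x_j-x_j')(H_j(x)-H_j(x'))=-(x_j-x_j')^2\qquad(j\notin I).$$
The index supplied by the $P_0$-property of $H$ must therefore lie in $I$. Thus $g$ is a $P_0$-function on $\mathbf R^I$.

By Proposition 2, the image of $g$ misses the set
$$\{y\in\mathbf R^I\mid\sigma_iy_i>\sigma_i\eta_i\text{ for all }i\in I\},$$
which is open and nonempty. Proposition 4 gives $\det Dg\equiv0$.

Let $\Theta$ be the diagonal matrix with entries $0$ on $I$ and $1$ elsewhere. If $\tau\ne0$ and $Dg(t)\tau=0$, then $(\partial x/\partial t)\tau$ is a nonzero vector in the kernel of $DH+\Theta$. Hence, at $x(\omega)$,
$$0=\det(DH+\Theta)=\sum_{I\subset\beta\subset N}\det D_\beta H .$$
All terms are nonnegative, so $\det D_\alpha H=0$.

By multilinearity in the rows, $\det D_\alpha H$ is a combination, with positive coefficients, of minors $\det D_\alpha h'$ of representatives $h'$. These minors are nonnegative. The minor of $h$ occurs among them, because $\eta_j$ is finite for $j\in\alpha\setminus I$. So $\det D_\alpha h(x(\omega))=0$.

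*Step 3. The set $T$.* Put
$$T=\{j\in J\mid x_j(\omega)=a_j\text{ for all }\omega\}.$$
The matrix $A=\mathrm{Id}+D_{N\setminus I}H(x(\omega))$ is a $P$-matrix, so $A^{-1}$ has positive diagonal. Differentiating (3) with respect to $\lambda_{jr}$ yields
$$\frac{\partial x_j}{\partial\lambda_{jr}}=-(A^{-1})_{jj}\,\bigl(F_{jr}(x(\omega))-b_{jr}\bigr).$$
For $j\in T$ the left side is zero. Together with Step 2, this proves (2) at every point $x(\omega)$.

*Step 4. The points $x(\omega)$ fill an open part of $E$.* For $j\in J\setminus T$, the analytic function $x_j(\omega)-a_j$ is not identically zero. Choose $\omega^0$ at which none of these functions vanishes. Put $x^0=x(\omega^0)$, and let $H$ now correspond to $\lambda^0$.

Take any $x'\in\mathbf R^{N\setminus T}$ close to $x^0_{N\setminus T}$. Since $\mathrm{Id}+D_TH$ is nonsingular, there is a point $x$ close to $x^0$ which has $x_{N\setminus T}=x'$ and satisfies the equations of (3) indexed by $T$. We make the other equations hold at $x$ by changing the parameters:

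* put $t=x_I$;
* for $j\in J\setminus T$, multiply all $\lambda^0_{jr}$ by $-(x_j-a_j)/H_j(x)$, which is close to $1$;
* for $j\in K$, put $p_j=\sigma_j(x_j-a_j+H_j(x))$, which is close to $p_j^0$.

Thus $x=x(\omega)$ for some $\omega$, and so $x_T=a_T$ by the definition of $T$. Consequently (2) holds on a neighbourhood of $x^0$ in $E$. By analyticity it holds on all of $E$. □

**THEOREM 6.** *Let $B$ be a box. Let $f$ be a polynomial $P_0$-function on $\mathbf R^n$ or, more generally, the minimum of a $P_0$-system $F$ of polynomial type. The following statements are equivalent.*

(a) *For every $q\in\mathbf R^n$, the set $SOL(f+q,B)$ is bounded, possibly empty.*

(b) *For every $q\in\mathbf R^n$, this set is nonempty, compact and connected.*

(c) *The normal map $\Phi$ of $f$ on $B$ is proper.*

(d) *No function $f+q$ has an exceptional family of elements with any centre $c\in B$.*

*Proof.* **(a) ⇒ (b).** We use induction on $n$, for all systems and boxes at once. By Proposition 1, it suffices to prove that $\Phi$ is surjective.

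For each $j$, the real line is the union of $B_j$ and the closed half-lines lying beyond its finite endpoints. Choose one of these sets for each $j$, and choose a representative $h$. The corresponding *cell* consists of the points $z$ in the product of the chosen sets for which $f(\Pi z)=h(\Pi z)$. The cells are closed, are finite in number, and cover $\mathbf R^n$.

For a given cell, let $\alpha$ be the set of $j$ for which $B_j$ was chosen. On this cell $\Pi z=(z_\alpha,e)$ with $e$ constant, and $\Phi$ agrees with the analytic map
$$\Psi(z)=h(z_\alpha,e)+z-(z_\alpha,e),\qquad \det D\Psi(z)=\det D_\alpha h(z_\alpha,e). \tag{4}$$
Call the cell *degenerate* if $\det D_\alpha h\equiv0$ on $\mathbf R^n$. By Sard's theorem, $\Phi$ maps each degenerate cell to a null set.

*We claim that $\Phi$ is proper on each nondegenerate cell.* Otherwise the cell contains points $z^k$ with $\|z^k\|\to\infty$ and $\Phi(z^k)\to y$. Put $x^k=\Pi z^k$. Since $z^k=\Phi(z^k)-f(x^k)+x^k$, the sequence $\{x^k\}$ is unbounded, and we may assume it is escaping. Then $I\subset\alpha$ and $h_\alpha(x^k)\to y_\alpha$, so Theorem 5 applies.

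The resulting set $T$ is nonempty, because the cell is nondegenerate. The set $L=N\setminus T$ is nonempty, because it contains $I$. For $n=1$ this is already a contradiction.

For $n>1$, put $v_j=\min_rb_{jr}$ for $j\in T$. Then $f_T(x^k)\to v$, and $f_T\equiv v$ on $E$ by (2). Also
$$z^k_T\to\zeta:=y_T-v+a_T,$$
and the projection of $\zeta$ onto $B_T$ is $a_T$. Let $\Phi'$ be the normal map of $f_L(\cdot,a_T)$ on $B_L$. We have
$$\Phi(z_L,\zeta)=(\Phi'(z_L),y_T)\qquad\text{for all }z_L\in\mathbf R^L .$$
By (a), all fibres of $\Phi'$ are bounded. By induction, they are nonempty and compact.

Now let $\tilde\Phi$ be the normal map, on the box $B_L\times\mathbf R^T$, of the $P_0$-function
$$\tilde f(x)=\bigl(f_L(x),\ f_T(x)-v+x_T-a_T\bigr).$$
For each $x_L$, the equation $\tilde f_T(x_L,x_T)=0$ has the solution $x_T=a_T$, and Proposition 3(ii) shows that it has no other. Hence
$$\tilde\Phi^{-1}(y_L,0)=(\Phi')^{-1}(y_L)\times\{a_T\}$$
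is nonempty and compact. On the other hand, the sequence $(z_L^k,x_T^k)$ is unbounded, and
$$\tilde\Phi(z_L^k,x_T^k)=\bigl(\Phi_L(z^k),\tilde f_T(x^k)\bigr)\to(y_L,0).$$
This contradicts Proposition 1 and proves the claim.

Let $W$ be the union of the images of the nondegenerate cells. It is closed, by the claim. The set $U=\Phi(\mathbf R^n)$ is open, by (a) and Proposition 1. So $U\setminus W$ is an open null set, hence empty. Thus $U=W$ is nonempty, open and closed, and $U=\mathbf R^n$.

**(b) ⇒ (c) ⇒ (a).** The first implication follows from Proposition 1, and the second is immediate.

**(b) ⇒ (d).** An exceptional family for $f+q$ gives points $z^k$ with $\Phi_{\mu_k}(z^k)=-q$ and $\|\Pi z^k\|\to\infty$. Proposition 3(i) gives $\mu_k\to0$. Proposition 1 then shows that $\{z^k\}$ is bounded, a contradiction.

**(d) ⇒ (a).** Suppose $SOL(f+q,B)$ is unbounded. Regard $f$ as a system with one function in each block, and take an escaping sequence of solutions, with limits $a_j$ and $b_j$. Then $b_i=-q_i$ for $i\in I$.

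Choose $c\in B$ with $c_j=a_j$ for $j\notin I$. Put $q'_i=q_i-\sigma_i$ for $i\in I$, and $q'_j=q_j$ for $j\notin I$. For each $\mu>0$, Proposition 3 gives a point
$$u\in SOL(f+q'+\mu(\cdot-c),B).$$
If $j\notin I$ and $u_j\ne a_j$, the variational inequalities for $u$ and for $x^k$, taken in coordinate $j$, give
$$(u_j-a_j)(f_j(u)+q_j)\le-\mu(u_j-a_j)^2<0,\qquad (u_j-a_j)(b_j+q_j)\ge0 .$$
So $u$ is admissible. By Proposition 2, some $i\in I$ satisfies $\sigma_i(f_i(u)+q_i)\le0$. Since $u_i+\sigma_i\in B_i$, we also have
$$\sigma_i\bigl(f_i(u)+q_i-\sigma_i+\mu(u_i-c_i)\bigr)\ge0 .$$
Therefore $\|u-c\|\ge1/\mu$. Taking $\mu=1/r$ produces an exceptional family for $f+q'$ with centre $c$. □

**REMARK.** Polynomial type cannot be weakened to "analytic and semialgebraic". The increasing function $f(x)=x/\sqrt{1+x^2}$ satisfies (a) on $\mathbf R_+$, but $NCP(f-1)$ has no solution.

**REMARK.** In contrast with the linear case, solvability for all $q$ does not imply (a). Consider the $P_0$-function
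$$f(x)=\bigl(x_1[(x_2-1)^2+(x_3-1)^2],\ x_2+x_3,\ x_2+x_3\bigr).$$
For every $q$, the last two complementarity conditions have a solution with $x_2x_3=0$, and the first can then be solved for $x_1$. Yet for $q=(0,-2,-2)$, every point $(x_1,1,1)$ with $x_1\geq0$ is a solution.

## 4. Application to functions with solvable linearizations

We show that, for polynomial $P_0$-functions, solvability of all linearized problems implies solvability of the nonlinear problem. No bound uniform in the point of linearization is needed. We start with a variant of the argument of [1].

**PROPOSITION 7.** *Let $M$ be both a $P_0$-matrix and a $Q$-matrix, and let $L,J$ partition $N$. Then $d=0$ is the only solution of*
$$d_L\ge0,\quad (Md)_L\ge0,\quad \langle d_L,(Md)_L\rangle=0,\quad (Md)_J=-d_J. \tag{5}$$

*Proof.* Suppose $d\ne0$ solves (5). Put $q_i=-1$ if $i\in L$ and $d_i>0$, and put $q_i=1$ otherwise. Let $x$ solve $NCP(Mx+q)$, and set $w=\tau d-x$ with $\tau$ large. There are three cases.

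* If $i\in L$ and $d_i>0$, then $w_i>0$ and $(Mw)_i=-(Mx)_i\le-1$.
* If $i\in J$ and $d_i\ne0$, then $w_i(Mw)_i=-\tau^2d_i^2+O(\tau)<0$.
* If $d_i=0$ and $w_i\ne0$, then $x_i>0$, $(Mx)_i=-1$ and $(Md)_i\ge0$. Hence $w_i<0<(Mw)_i$.

Thus $w\ne0$, and $w_i(Mw)_i<0$ whenever $w_i\ne0$. This contradicts the $P_0$-property. □

**THEOREM 8.** *Let $f$ be a polynomial map, or a map of polynomial type. Suppose that $Df(x)$ is both a $P_0$-matrix and a $Q$-matrix for every $x\in\mathbf R^n$. Then, for every $q$, the function $f+q$ has no exceptional family on $\mathbf R^n_+$, and $NCP(f+q)$ has a nonempty, compact, connected solution set.*

*Proof.* We use induction on $n$. By Theorem 6, it suffices to rule out an unbounded solution set of $NCP(f+q)$.

Such a set is semialgebraic. By curve selection and the monotonicity of semialgebraic functions [3, 8], it contains a $C^1$ curve $x(\tau)$ such that $\|x(\tau)\|\to\infty$ as $\tau\to\infty$, $x'(\tau)\neq0$, and all $x_j(\tau)$ and $f_j(x(\tau))$ are monotone. These functions are bounded below.

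Let $L\neq\emptyset$ be the set of $j$ for which $x_j(\tau)$ or $f_j(x(\tau))$ tends to $+\infty$. For $j\in L$, complementarity makes the other of the two functions eventually constant. For $j\in J=N\setminus L$, both functions have finite limits, $a_j$ and $b_j$ respectively.

If $J=\emptyset$, as is necessarily the case for $n=1$, then $d=x'(\tau)$ solves (5) with $M=Df(x(\tau))$ for large $\tau$. This is impossible.

If $J\ne\emptyset$, solve the equation $x_J+f_J(x)=a_J+b_J$ for $x_J$. By Proposition 3, its solutions are the points $x=\xi(x_L)$, where $\xi$ is of polynomial type. As in Step 2 of Theorem 5, $g=f_L\circ\xi$ is a $P_0$-function.

If $d_L$ solves the homogeneous linear complementarity problem for $Dg(x_L)$, then $d=D\xi(x_L)d_L$ solves (5) with $M=Df(\xi(x_L))$. Hence $d_L=0$. Every $Dg(x_L)$ is therefore an $R_0$-matrix, and so a $Q$-matrix. By induction, $NCP(g+q_L)$ has a nonempty compact solution set. Its image under $\xi$ is $SOL(\tilde f,\mathbf R^L_+\times\mathbf R^J)$, where
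$$\tilde f(x)=\bigl(f_L(x)+q_L,\ f_J(x)-b_J+x_J-a_J\bigr)$$
is a $P_0$-function.

But the unbounded curve $x(\tau)$ lies in $SOL(\tilde f+\varepsilon(\tau),\mathbf R^L_+\times\mathbf R^J)$, where $\varepsilon(\tau)=(0,-\tilde f_J(x(\tau)))\to0$. This contradicts Proposition 1. □

**EXAMPLE.** Let $f(x)=(x_2+x_2^5,\ x_2-x_1-x_1^3)$. Its Jacobian
$$\begin{pmatrix}0&1+5x_2^4\\-1-3x_1^2&1\end{pmatrix}$$
is everywhere a $P_0$-matrix and an $R_0$-matrix, so Theorem 8 applies. The function is not monotone. The problem for its leading term $(x_2^5,0)$ has nonzero solutions. Uniqueness also fails, since the solution set for $q=(0,2)$ is $[0,1]\times\{0\}$.

## 5. Complementarity problems with $P$-functions on the orthant

The problem $NCP(f)$ involves only the values of $f$ on $\mathbf R^n_+$, whereas our hypotheses concern all of $\mathbf R^n$. The next result shows that Theorems 6 and 8 fail if their hypotheses are imposed only on the orthant.

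**THEOREM 9.**

(i) *There is a polynomial map $f:\mathbf R^2\to\mathbf R^2$ whose Jacobian is a $P$-matrix throughout $\mathbf R^2_+$ and for which $NCP(f)$ has no feasible point.*

(ii) *There is a polynomial map $g:\mathbf R^3\to\mathbf R^3$ whose Jacobian is a $P$-matrix throughout $\mathbf R^3_+$ and for which $NCP(g)$ is strictly feasible but has no solution.*

*Proof.* (i) Put $t=2+x_1+x_2$, $u=x_1-x_2$ and $w=tu$. Define
$$s=t(w-1)+u^3,\qquad v=-(w-1)^2-u-\tfrac32u^4,\qquad f=(s,\ v-1-3s-s^3).$$
We have $v\le-u-\frac32u^4<1$ everywhere. Thus $f_1\ge0$ implies $f_2<0$, and there is no feasible point.

Now let $x\ge0$, so that $t\pm u\ge2$. Using $\partial_1=\partial_t+\partial_u$ and $\partial_2=\partial_t-\partial_u$, we compute
$$s_t=2w-1,\quad s_u=t^2+3u^2,\quad v_t=-2u(w-1),\quad v_u=-2t(w-1)-1-6u^3 .$$
Consequently
$$\partial_1f_1=(t+u)^2+2u^2-1>0,$$
$$\det Df=2(s_uv_t-s_tv_u)=2\bigl[w^2+(2t-1)(w-1)^2+6tu^4\bigr]>0 .$$

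It remains to check $\partial_2f_2=\partial_2v+3(1+s^2)(-\partial_2s)$. Since
$$-\partial_2s=(t-u)^2+2u^2+1\ge\tfrac23t^2+1>t,$$
the second term exceeds both $3t$ and $6|s|$. The first term is
$$\partial_2v=2(t-u)(w-1)+1+6u^3,$$
and we bound it in three cases.

* If $w\ge1$, then $u>0$ and $\partial_2v>0$.
* If $0<w<1$, then $u>0$ and $\partial_2v>-2t$.
* If $w\le0$, then $u\le0$ and $\partial_2v\ge4t(w-1)+6u^3\ge6s=-6|s|$.

In every case $\partial_2f_2>0$.

(ii) We add a variable as in the example of [15, Section 5]:
$$g(x)=\bigl(f_1(x_1,x_2)+x_3,\ f_2(x_1,x_2)+x_3,\ x_3\bigr).$$
The Jacobian is block triangular, so it is a $P$-matrix on $\mathbf R^3_+$. The point $(0,0,x_3)$ is strictly feasible for large $x_3$. A solution would have $x_3=0$, and would give a feasible point for $f$. □

**REMARK.** The map $f$ is a $P$-function on $\mathbf R^2_+$. Hence $NCP(f+q)$ has at most one solution for every $q$, and it has none for $q=0$. So the condition on the leading term in [9, Theorem 6.1] cannot be omitted, which answers the question raised after that theorem. Part (ii) shows that the failure of Moré's theorem for $P$-functions on the orthant, noted in [15], occurs already with polynomial data.

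## 6. Application to the Generalized Complementarity Problem

Let $F$ be a system, let $m=\sum_jm_j$, and let $q=(q_{jr})\in\mathbf R^m$. The nonlinear form of the generalized, or vertical, complementarity problem of [4] is
$$GCP(F,q):\qquad x\ge0,\qquad F_{jr}(x)+q_{jr}\ge0,\qquad x_j\prod_{r=1}^{m_j}\bigl(F_{jr}(x)+q_{jr}\bigr)=0,$$
for all $j$ and $r$. It is the complementarity problem for the minimum of $F+q$. The Jacobian $DF(x)$ is a *vertical block $P_0$-matrix* (*$P$-matrix*) if $Dh(x)$ is a $P_0$-matrix ($P$-matrix) for every representative $h$.

**COROLLARY 10.** *Let $F$ be a system of polynomial type whose Jacobian is a vertical block $P_0$-matrix at every point of $\mathbf R^n$. Then either $GCP(F,q)$ has an unbounded solution set for some $q\in\mathbf R^m$, or it has a nonempty, compact, connected solution set for every $q\in\mathbf R^m$.*

*Proof.* Each $F+q$ is a $P_0$-system. Apply Theorem 6 to its minimum. □

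Theorem 5 also gives a criterion which, like the one in [15, Theorem 12], is checked at finitely many points.

**THEOREM 11.** *Let $F$ be as in Corollary 10. Suppose that, for each representative $h$ and each nonempty $\alpha\subset N$, there is a point $p$ with*
$$p_{N\setminus\alpha}=0,\qquad \det D_\alpha h(p)\ne0 .$$
*This holds, in particular, if $DF(0)$ is a vertical block $P$-matrix. Then $GCP(F,q)$ has exactly one solution for every $q$ outside a proper algebraic subset of $\mathbf R^m$.*

*Proof.* Fix one such point $p$ for each pair $(h,\alpha)$. Let $f$ be the minimum of $F$. We first consider $NCP(f+q)$ with $q\in\mathbf R^n$.

Suppose $f+q$ has an exceptional family with centre $0$. Extract from it an escaping sequence $\{x^k\}$ with a fixed support $\alpha$, and with $f(x^k)=h(x^k)$ for a fixed representative $h$. Then
$$h_j(x^k)=-q_j-\mu_kx_j^k\qquad(j\in\alpha),$$
and $\mu_k\to0$ by Proposition 3(i). Hence $\eta_i\le-q_i$ on $I$, and $\eta_j=-q_j$ on $\alpha\setminus I$.

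Let $T$ and $E$ be given by Theorem 5, and put $\gamma=T\cap\alpha$. Since $a_j=0=p_j$ for $j\notin\alpha$, the point $(a_\gamma,p_{N\setminus\gamma})$ lies in $E$. By (2),
$$\det D_\alpha h(a_\gamma,p_{N\setminus\gamma})=0,\qquad q_\gamma=-h_\gamma(a_\gamma,p_{N\setminus\gamma}).$$
The first equation shows that $\gamma\ne\emptyset$. It also places $a_\gamma$ in the zero set of a nonzero analytic function on $\mathbf R^\gamma$, which is a null set. The second equation places $q_\gamma$ in the image of that set under an analytic map $\mathbf R^\gamma\to\mathbf R^\gamma$, which is again null.

There are only finitely many triples $(h,\alpha,\gamma)$. So, for almost every $q\in\mathbf R^n$, the function $f+q$ has no exceptional family with centre $0$, and $NCP(f+q)$ is solvable.

By Sard's theorem, for almost every $q$ the point $-q$ is also a regular value of all the maps $\Psi$ in (4). Then $\Phi^{-1}(-q)$ is discrete, and the solution is unique by Proposition 1.

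This argument applies to $F+q^0$ for every $q^0\in\mathbf R^m$. Let $S\subset\mathbf R^m$ be the semialgebraic set of $q$ for which $GCP(F,q)$ does not have exactly one solution. We have shown that $S$ meets each translate of the $n$-dimensional subspace of blockwise constant vectors in a null set. By Fubini's theorem, $S$ is null. Being semialgebraic, it lies in a proper algebraic subset. □

**REMARK.** The exceptional values of $q$ in Theorem 11 can occur. The $P_0$-function $f(x)=((x_2-1)^2x_1,\ x_2)$ has $Df(0)=\mathrm{Id}$, but $NCP(f+q)$ has no solution when $q_2=-1$ and $q_1<0$. The unbounded solution set required by Theorem 6 appears at $q=(0,-1)$.
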